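\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[small,bf]{caption}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{A Short Inductive Proof of the Detection Lower Bounds for Correlated Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Gaussian databases, each listing $d$ features of $n$ users, are either independent or $\rho$-correlated after an unknown permutation of the users. Elimelech and Huleihel proved that no test is asymptotically better than a random guess when $\rho^2d\to0$, however large $n$ is. They also gave conditions, for fixed and for growing $d$, under which no test has vanishing error. We give a short, self-contained proof of both results. Expanding the likelihood ratio along one user gives a linear recursion for two numbers whose sum is its second moment, and an induction on $n$ bounds that sum. The only other tools are one Gaussian integral and the Cauchy--Schwarz inequality. The proof uses no cycle structure, Poisson approximation, spectral decomposition or generating functions.
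\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that two organizations publish anonymized tables, with one row per user and the rows in arbitrary order. Before trying to match the rows, one would like to know whether the tables are related at all. Inference from such unpaired data goes back to the \emph{broken sample} problem \cite{DFG71,BH05}, and has more recently been studied as \emph{database alignment} \cite{DCK19}.

In the Gaussian model, each table has $n$ rows and $d$ columns, and matched entries have correlation $\rho$. It was shown in \cite{KN22} that a test based on column sums has vanishing error when $\rho^2d\to\infty$. The main result of Elimelech and Huleihel \cite[Theorems 3 and 4]{EH23} is the converse: if $\rho^2d\to0$ then even weak detection is impossible, and in a larger range strong detection is impossible. The difficulty is to bound the second moment of the likelihood ratio, an average over $n!$ matchings, uniformly in $n$.

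Several ways of doing so are known. Following \cite{WXY20,KN22}, the proof in \cite{EH23} writes the second moment as an expected product over the cycles of a random permutation. It treats long and short cycles separately, the latter by the Poisson approximation of \cite{AT92}. Bai and Hsing \cite{BH05} had earlier handled a fixed bivariate law using a singular value decomposition, P\'olya's cycle index theorem and a Cauchy integral. Jiao, Wu and Xu \cite{JWX25} extended that argument and obtained the sharp Gaussian thresholds. A third proof \cite{EH24} expands the likelihood ratio in Hermite polynomials and counts integer partitions. Each of these first derives an exact combinatorial formula for the second moment and then estimates it. Our aim is \emph{to bound the second moment without computing it.}

We add one user at a time. Fix a row, and split the second moment as $a_n+b_n$, where $b_n$ is the part due to the fluctuation of that row. Summing over the possible partners of a new row and expanding a square gives
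\[
a_{n+1}=a_n+\frac{b_n}{n+1},\qquad (n+1)b_{n+1}\le\chi\,(a_n+b_n)+\theta\, nb_n,
\]
where $\chi$ and $\theta$ depend only on the law of one matched pair. When $\theta<1$, the second relation keeps $b_n$ of order $1/n$. The increments of $a_n$ are then of order $1/n^2$, and hence summable. This is why $n$ plays no role in the threshold. The resulting bound is non-asymptotic and covers all the regimes of \cite{EH23} at once. The thresholds are not new; the contribution is the proof, which to our knowledge is new. Table~\ref{tab:proofs} compares the ingredients.

\begin{table}[t]
\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{2.9cm}||p{5.7cm}|p{5.9cm}|}
\hline
\textbf{Proof} & \textbf{Reduction} & \textbf{Bound uniform in $n$}\\
\hline
\cite{EH23} & Cycle decomposition, a Gaussian integral for each cycle length & Quantitative Poisson approximation, a cutoff chosen for each regime\\
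\cite{BH05,JWX25} & Cycle decomposition, singular value decomposition & Cycle index theorem, Cauchy integral\\
\cite{EH24} & Hermite basis, Parseval's identity & Orbits of multi-indices, integer partitions\\
This paper & Expansion along one row, Cauchy--Schwarz & Induction on $n$\\
\hline
\end{tabular}
\end{center}
\caption{Ingredients of the second moment bounds.}
\label{tab:proofs}
\end{table}

Among other related work, \cite{PH23} carries the Poisson argument beyond the Gaussian case, and \cite{GWX26} studies an unknown linear dependence. Centering the one-pair likelihood ratio, as we do, is the starting point of the Hoeffding decomposition in \cite{HLP20}, and a similar centering is used for permutation mixtures in \cite{HNW26}. That square integrability and a spectral gap are the two relevant hypotheses is due to \cite{BH05}. Our row expansion is the classical Laplace expansion of a permanent, and $b_n$ is the usual influence of a variable, as in the Efron--Stein inequality.

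\paragraph{Notation.}
We write $\Sym_n$ for the permutations of $\{1,\dots,n\}$ and $\sigma_i$ for the image of $i$ under $\sigma$. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\Var_\gamma(f)$ is the variance of $f$ under $\gamma$. For a function $g$ of two variables, $\|g\|$ is its norm in $L^2(\gamma\otimes\gamma)$. Logarithms are natural.

\section{Problem Formulation and Main Results}\label{sec:model}

\paragraph{Probabilistic Model.}
Call a pair $(U,V)$ \emph{$\rho$-correlated} if it has the law of $(U,\rho U+\sqrt{1-\rho^2}Z)$ with $U,Z\sim\gamma$ independent. We observe $\s{X}=(X_1,\dots,X_n)$ and $\s{Y}=(Y_1,\dots,Y_n)$, and call these $2n$ vectors in $\R^d$ the \emph{rows}. For a known $\rho\neq0$, the hypotheses are
\begin{align*}
\calH_0&:\ \text{the $2n$ rows are i.i.d.\ with law $\gamma$},\\
\calH_1&:\ \text{for some $\sigma\in\Sym_n$, the $n$ pairs $(X_i,Y_{\sigma_i})$ are independent, each $\rho$-correlated}.
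\end{align*}
The corresponding laws are $\pr_0$ and $\pr_{1|\sigma}$, and $\E_0$ is expectation under $\pr_0$. We assume $|\rho|<1$, which eventually holds in every regime of the lower bounds.

The density of a $\rho$-correlated pair with respect to $\gamma\otimes\gamma$ is
\[
K_\rho(x,y)\triangleq(1-\rho^2)^{-d/2}\exp\left(\frac{2\rho\,x^Ty-\rho^2(x^Tx+y^Ty)}{2(1-\rho^2)}\right).
\]
It is symmetric and has $\gamma$-integral $1$ in each variable. The one Gaussian integral we need is
\begin{equation}\label{eq:gauss}
\iint K_\rho^{\,p}\,\dd\gamma\,\dd\gamma=\left(\frac{(1-\rho^2)^{1-p}}{1-(1-p)^2\rho^2}\right)^{d/2},\qquad 0\le p\le2.
\end{equation}
Indeed, in the coordinates $(x\pm y)/\sqrt2$ the kernel is a product of density ratios of $\mathcal{N}(0,1\pm\rho)$ to $\mathcal{N}(0,1)$, with $d$ factors of each sign. The $p$th moment of such a factor is $(1\pm\rho)^{(1-p)/2}(1\pm(1-p)\rho)^{-1/2}$. The centered kernel $\bar K_\rho\triangleq K_\rho-1$ has mean zero in each variable, and the case $p=2$ gives
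\begin{equation}\label{eq:chi}
\chi_\rho\triangleq\|\bar K_\rho\|^2=(1-\rho^2)^{-d}-1\le\exp\left(\frac{d\rho^2}{1-\rho^2}\right)-1.
\end{equation}

\paragraph{Learning Problem.}
A test is a measurable function $\phi(\s{X},\s{Y})\in\{0,1\}$. Its risk and the minimax risk are
\[
\s{R}(\phi)\triangleq\pr_0[\phi=1]+\max_{\sigma\in\Sym_n}\pr_{1|\sigma}[\phi=0],\qquad \s{R}^\star\triangleq\inf_\phi\s{R}(\phi).
\]
A constant test shows that $\s{R}^\star\le1$. Limits and asymptotic notation refer to a sequence of parameters $(\rho,d,n)=(\rho_k,d_k,n_k)$ with $k\to\infty$.

\begin{definition}
Along such a sequence, \emph{strong detection} is possible if $\s{R}^\star\to0$, and \emph{weak detection} is possible if $\limsup\s{R}^\star<1$.
\end{definition}

\paragraph{Main Results.}
For comparison with the lower bounds, we first record what column sums achieve. Tests of this kind appear in \cite{KN22,EH24,JWX25}.

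\begin{theorem}\label{th:UB}
For all $\rho$, $d$ and $n$, we have $\s{R}^\star\le(1-\rho^2)^{d/8}$.
\end{theorem}

Thus strong detection is possible if $\rho^2d\to\infty$ or $\rho^2\to1$. The latter condition includes the range of the counting test in \cite[Theorem 2]{EH23}, whose analysis we do not revisit. Our subject is the next two theorems.

\begin{theorem}[Impossibility of weak detection]\label{th:weak}
If $\rho^2d\to0$, then $\s{R}^\star\to1$, however $n$ and $d$ behave.
\end{theorem}

\begin{theorem}[Impossibility of strong detection]\label{th:strong}
However $n$ behaves, $\liminf\s{R}^\star>0$ in each of the following cases:
\begin{enumerate}
\item $d$ and $\rho$ are fixed, and $d<\log(\rho^2)/\log(1-\rho^2)$.
\item $d\to\infty$ and $\rho^2d=O(1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:weak} is \cite[Theorem 3]{EH23}, and Theorem~\ref{th:strong} contains all three cases of \cite[Theorem 4]{EH23}. Our second case covers two of theirs: $\rho^2d<1-\varepsilon$ with $n\to\infty$, and $\rho^2d=O(1)$ with $n$ fixed. Remark~\ref{rmk:sharp} shows that, with one classical inequality added, the same proof gives the sharp threshold of \cite{JWX25} for fixed $d$.

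\section{Upper Bounds}\label{sec:upper}

This section is not used in the proofs of Theorems~\ref{th:weak} and~\ref{th:strong}.

\begin{proof}[Proof of Theorem~\ref{th:UB}]
Let $U=n^{-1/2}\sum_iX_i$ and $V=n^{-1/2}\sum_iY_i$. This pair has law $\gamma\otimes\gamma$ under $\pr_0$ and is $\rho$-correlated under every $\pr_{1|\sigma}$. The test that outputs $1$ when $K_\rho(U,V)\ge1$ therefore has risk
\[
\iint\min(1,K_\rho)\,\dd\gamma\,\dd\gamma\le\iint K_\rho^{1/2}\,\dd\gamma\,\dd\gamma=\frac{(1-\rho^2)^{d/4}}{(1-\rho^2/4)^{d/2}}\le(1-\rho^2)^{d/8},
\]
by \eqref{eq:gauss} and $(1-\rho^2/4)^4\ge1-\rho^2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We begin with the standard reduction to a second moment. The average of the laws $\pr_{1|\sigma}$ over $\sigma\in\Sym_n$ has density
\[
L_n(\s{X};\s{Y})\triangleq\frac1{n!}\sum_{\sigma\in\Sym_n}\prod_{i=1}^nK_\rho(X_i,Y_{\sigma_i})
\]
with respect to $\pr_0$, and $L_n$ is square integrable by \eqref{eq:chi}. Every test satisfies $1-\s{R}(\phi)\le\E_0[(L_n-1)\phi]$ and $\E_0[\phi^2]\le\s{R}(\phi)$. Applying Cauchy--Schwarz and letting $\s{R}(\phi)$ tend to $\s{R}^\star$, we get
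\begin{equation}\label{eq:risk}
(1-\s{R}^\star)^2\le\left(\E_0[L_n^2]-1\right)\s{R}^\star.
\end{equation}
Hence $\E_0[L_n^2]\to1$ implies $\s{R}^\star\to1$, and $\E_0[L_n^2]=O(1)$ implies $\liminf\s{R}^\star>0$. Both theorems will follow from one estimate, in which
\[
\chi\triangleq\chi_\rho,\qquad\theta\triangleq\sqrt{\chi_{\rho^2}}=\sqrt{(1-\rho^4)^{-d}-1}.
\]

\begin{prop}\label{prop:main}
If $\theta<1$, then for every $n\ge1$,
\[
\E_0[L_n^2]\le\exp\left(\frac{\chi}{1-\theta}\right).
\]
\end{prop}

The proof uses two lemmas. The first involves only three rows.

\begin{lemma}\label{lem:three}
If $X,Y,Y'$ are i.i.d.\ with law $\gamma$ and $f\in L^2(\gamma)$, then
\begin{equation}\label{eq:three}
\E\left[\bar K_\rho(X,Y)\bar K_\rho(X,Y')f(Y)f(Y')\right]\le\theta\,\Var_\gamma(f).
\end{equation}
\end{lemma}

\begin{proof}
The integrand is the product of the square integrable variables $\bar K_\rho(X,Y)f(Y')$ and $\bar K_\rho(X,Y')f(Y)$, so Fubini's theorem applies. Since $\bar K_\rho$ has mean zero in each variable, we may subtract a constant from $f$ and assume $\int f\,\dd\gamma=0$.

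Two vectors that are each $\rho$-correlated with a third, and independent given it, are $\rho^2$-correlated. In terms of densities, $\int K_\rho(x,y)K_\rho(x,y')\,\gamma(\dd x)=K_{\rho^2}(y,y')$. Subtracting $1$ gives the same identity for the centered kernels. The left side of \eqref{eq:three} is therefore $\E[\bar K_{\rho^2}(Y,Y')f(Y)f(Y')]$, which by Cauchy--Schwarz is at most $\|\bar K_{\rho^2}\|\int f^2\,\dd\gamma=\theta\,\Var_\gamma(f)$.
\end{proof}

Now pick one of the $2n$ rows, and regard $L_n$ as a function $f$ of that row, with the other rows frozen. Averaging over the frozen rows, define
\[
a_n\triangleq\E_0\left[\Big(\int f\,\dd\gamma\Big)^2\right],\qquad b_n\triangleq\E_0\left[\Var_\gamma(f)\right],\qquad\text{so that}\quad\E_0[L_n^2]=a_n+b_n.
\]
These numbers do not depend on which row was picked, because $L_n$ is unchanged by reordering $\s{X}$, reordering $\s{Y}$, or exchanging $\s{X}$ with $\s{Y}$. Since $L_1=K_\rho$, we have $a_1=1$ and $b_1=\chi$.

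\begin{lemma}\label{lem:rec}
For every $n\ge1$,
\[
a_{n+1}=a_n+\frac{b_n}{n+1},\qquad(n+1)b_{n+1}\le\chi\,(a_n+b_n)+\theta\,nb_n.
\]
\end{lemma}

\begin{proof}
Write $X=X_{n+1}$, and let $L^{(j)}$ be $L_n$ evaluated on the rows that remain after deleting $X$ and $Y_j$. For $g\in\{1,\bar K_\rho\}$, put
\[
T_g\triangleq\frac1{n+1}\sum_{j=1}^{n+1}g(X,Y_j)\,L^{(j)}.
\]
Grouping permutations by the partner of $X$ gives $L_{n+1}=T_1+T_{\bar K_\rho}$. The first term does not involve $X$, and the second has mean zero in $X$. Hence $a_{n+1}=\E_0[T_1^2]$ and $b_{n+1}=\E_0[T_{\bar K_\rho}^2]$.

Expand the square of the sum. Each of the $n+1$ diagonal terms has expectation $\|g\|^2(a_n+b_n)$, by independence. The $n(n+1)$ other terms have equal expectations, by symmetry. To write one of them down, let
\[
f(y)\triangleq L_n(X_1,\dots,X_n;\,y,Y_3,\dots,Y_{n+1}),
\]
so that $L^{(1)}=f(Y_2)$ and $L^{(2)}=f(Y_1)$. Then
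\[
(n+1)\,\E_0[T_g^2]=\|g\|^2(a_n+b_n)+n\,\E_0\left[g(X,Y_1)g(X,Y_2)f(Y_1)f(Y_2)\right].
\]
Condition on the rows that define $f$, which are independent of $(X,Y_1,Y_2)$. For $g=1$, the last expectation equals $a_n$. For $g=\bar K_\rho$, it is at most $\theta b_n$ by Lemma~\ref{lem:three}. These give the two claims.
\end{proof}

It remains to bound the solution of this recursion. We do so by dividing a truncated exponential series between $a_n$ and $b_n$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $c=\chi/(1-\theta)$ and $t_m=c^m/m!$, so that $\chi+\theta c=c$ and $mt_m=ct_{m-1}$. We show by induction that
\begin{equation}\label{eq:ind}
a_n\le\sum_{m=0}^n\Big(1-\frac mn\Big)t_m,\qquad b_n\le\sum_{m=0}^n\frac mn\,t_m.
\end{equation}
Adding the two bounds gives $\E_0[L_n^2]\le\sum_{m=0}^nt_m\le e^c$, as required.

For $n=1$, \eqref{eq:ind} reads $1\le1$ and $\chi\le c$. If it holds for $n$, then by Lemma~\ref{lem:rec},
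\begin{align*}
a_{n+1}&\le\sum_{m=0}^n\Big(1-\frac mn+\frac m{n(n+1)}\Big)t_m=\sum_{m=0}^{n+1}\Big(1-\frac m{n+1}\Big)t_m,\\
(n+1)b_{n+1}&\le\chi\sum_{m=0}^nt_m+\theta\sum_{m=0}^nmt_m\le(\chi+\theta c)\sum_{m=0}^nt_m=\sum_{m=0}^{n+1}mt_m.
\end{align*}
This is \eqref{eq:ind} for $n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weak}]
If $\rho^2d\to0$, then $\chi\to0$ by \eqref{eq:chi}, and $\theta^2\le\chi$. Proposition~\ref{prop:main} gives $\E_0[L_n^2]\to1$, so $\s{R}^\star\to1$ by \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strong}]
In both cases $\chi=O(1)$ by \eqref{eq:chi}. By Proposition~\ref{prop:main} and \eqref{eq:risk}, it suffices to check that $\limsup\theta<1$. In the first case, put $r=\rho^2$. The hypothesis says that $(1-r)^d>r$, and Bernoulli's inequality gives $(1-r)^r\le1-r^2$. Hence
\[
1+\theta^2=(1-r^2)^{-d}\le(1-r)^{-dr}<r^{-r}\le e^{1/e}<2.
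\]
In the second case $\rho^4d\to0$, so $\theta\to0$ by \eqref{eq:chi} with $\rho^2$ in place of $\rho$.
\end{proof}

\begin{rmk}[The sharp threshold]\label{rmk:sharp}
The value of $\theta$ enters Proposition~\ref{prop:main} only through \eqref{eq:three}. The left side of \eqref{eq:three} equals $\Var(\E[f(V)\mid U])$ for a $\rho$-correlated pair $(U,V)$. The Gaussian maximal correlation inequality states that
\[
\Var\left(\E[f(V)\mid U]\right)\le\rho^2\,\Var_\gamma(f)\qquad\text{for every }f\in L^2(\gamma);
\]
see \cite{Geb41}, and \cite[Sections 4.1--4.2]{BGL14} for general $d$. With this citation we may take $\theta=\rho^2$. Since $(1-\rho^2)^{-1}\le1+\chi$, we obtain $\E_0[L_n^2]\le e^{\chi(1+\chi)}$ for all $\rho$, $d$ and $n$. Theorem~\ref{th:UB} says that $\s{R}^\star\le(1+\chi)^{-1/8}$. Thus strong detection is possible if and only if $\chi\to\infty$. For fixed $d$ this is the condition $\rho^2\to1$ of \cite{JWX25}.
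\end{rmk}

\section{Conclusions}

The lower bounds of \cite{EH23} follow from expanding the likelihood ratio along one row and inducting on the number of users. Apart from symmetry, the induction uses only two properties of a matched pair: its centered kernel has finite norm, and \eqref{eq:three} holds with $\theta<1$. The argument does not give the exact limit of the second moment, which is found in \cite{BH05,JWX25}, but the detection thresholds do not require it.

\end{document}
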